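# COLD: The Sharp Limit of Dictionary Learning without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a dictionary $A^*\in\mathbb R^{n\times m}$ and $k$-sparse coefficients from their products. Provable alternating methods such as NOODL need only pairwise independent coefficients, but they require a warm start and are analyzed up to sparsity about $\sqrt n$. We determine how far one can go without a warm start. The answer depends on one statistic $\sigma$, the spectral norm of the second-moment matrix of the other coefficients given that one atom is active.

When $k\sigma$ is below a small constant, a deterministic polynomial-time algorithm recovers both factors at a geometric rate, for incoherent and possibly overcomplete dictionaries. Neither the supports nor the values need to be random. At $k\sigma=1$, even an orthonormal dictionary can be unidentifiable. This gives two thresholds that are tight up to constants: $k\asymp\sqrt n$ for the pairwise independent model, and $k\asymp n^{1/3}$ for pairwise balanced supports with arbitrarily dependent values. Finally, at $k\le n^{1/2+\delta}$, finding a warm start in the pairwise independent model is NP-hard even when the dictionary is orthonormal and unique.

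## 1 Introduction

Many signals are short combinations of atoms from a fixed collection. Dictionary learning (DL) seeks this collection from the data (Olshausen & Field, 1997). One observes

$$y_{(j)}=A^*x^*_{(j)},\qquad \|x^*_{(j)}\|_0\le k,\qquad j=1,\dots,p, \tag{1}$$

or $Y=A^*X^*$, and wants both factors, up to the order and signs of the atoms.

In practice DL is solved by alternating minimization. Arora et al. (2015) analyzed this approach for a class $\mathcal D$ of distributions that constrains only *pairs* of coefficients. The weakness of this assumption matters, since fully independent coefficients can already be handled by independent component analysis. For the same class, Rambhatla, Li & Haupt (2019) proposed NOODL, with a guarantee of geometric convergence to both factors.

That guarantee requires a nearby initial dictionary, fresh samples in every iteration, and $k\lesssim\sqrt n/(\mu\log n)$, where $\mu$ is the incoherence. Its authors ask whether each requirement can be relaxed, and suggest that the sparsity limit may come from the incoherence-based analysis. Arora et al. (2015) also leave sparsity beyond $\sqrt n$ open.

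We show that the warm start and the fresh samples can both be removed, along with every independence assumption. But without a warm start, $\sqrt n$ is the true limit for the class $\mathcal D$, even for orthonormal dictionaries.

### 1.1 Summary of Our Contributions

Our results are organized around the *conditional coherence* $\sigma$ of the coefficients (Definition 2).

- **Deterministic recovery of both factors.** If $k\sigma$ is small, our algorithm COLD (COnditional-coherence Learning of Dictionaries) finds every signed support exactly and converges geometrically to $(A^*,X^*)$. All hypotheses are inequalities on the two matrices that can be checked in polynomial time. For the class $\mathcal D$, one batch of $O(mk\log m)$ samples suffices.
- **Matching impossibility results.** At $k=\sqrt n$, there are $\sqrt n+1$ mutually unbiased dictionaries that generate the same data from one distribution in $\mathcal D$. At every scale of sparsity from $n^{1/3}$ to $n^{1/2}$, identifiability can fail with $k\sigma=1$.
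- **Hardness of the warm start.** Above $\sqrt n$, a promise of uniqueness does not restore efficient learning. Under the Exponential Time Hypothesis (ETH), polynomial time already fails at any sparsity $\omega(\sqrt{n\log n})$.

### 1.2 Related Works

**Table 1.** Guarantees for DL, simplified to $m=\Theta(n)$ and $\mu=O(1)$.

| Method | Supports | Values | Sparsity | Start |
|---|---|---|---|---|
| Arora et al. (2014) | bounded $\ell$-wise moments | independent | $n^{(\ell-1)/(2\ell-1)}$ | cold |
| Arora et al. (2014), with bias | bounded 3-wise moments | dependent | $n^{1/4}$ | cold |
| Arora et al. (2015) | pairwise | see below | $\sqrt n/\log n$ | cold |
| NOODL | pairwise | pairwise independent | $\sqrt n/\log n$ | warm |
| Awasthi & Vijayaraghavan (2018) | semirandom | independent | $\sqrt n/\mathrm{polylog}\,n$ | cold |
| Novikov & White (2022) | uniform | independent | $n/\mathrm{polylog}\,n$ | cold |
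| **This work** | pairwise | pairwise independent | $\sqrt n$, **tight** | cold |
| **This work** | pairwise, non-random | non-random | $n^{1/3}$, **tight** | cold |

Arora et al. (2015) state their initialization for the class $\mathcal D$. As we read it, the analysis keeps only the paired terms of a fourth moment, which needs more than pairwise independence. The sum-of-squares methods that pass $\sqrt n$ (Barak et al., 2015; Ma et al., 2016) assume explicitly that the unpaired moments vanish. Our lower bounds show that some assumption beyond pairs is necessary there.

Deterministic identifiability conditions are known (Hillar & Sommer, 2015; Cohen & Gillis, 2019; Hu & Huang, 2023), but to our knowledge without polynomial-time recovery guarantees. Awasthi & Vijayaraghavan (2018) give a non-identifiable instance in which every pair of atoms co-occurs. Its rival atoms combine a few true atoms, whereas ours are nearly orthogonal to every true atom. NP-hardness of DL is known for unrestricted data (Tillmann, 2015; Razaviyayn et al., 2015). Our reduction stays within the generative model.

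We use several earlier ideas:

- thresholding inner products between samples (Arora et al., 2014; Agarwal et al., 2013);
- attaching a subspace to each sample (Novikov & White, 2022);
- generating candidates and then testing them (Awasthi & Vijayaraghavan, 2018);
- isolating a subpopulation by its bounded covariance (Charikar et al., 2017);
- refining atoms by thresholding and averaging (Schnass, 2018; Christie et al., 2026);
- projected approximate gradient descent (Arora et al., 2015).

The lower bounds build on Dirac combs (Donoho & Stark, 1989) and on unbiased bases from affine planes (Wocjan & Beth, 2005).

**Notation.** We write $\theta=k/m$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathcal T_\tau(z)=z\mathbf 1\{|z|\ge\tau\}$. A coefficient vector $x$ has support $S$, and $x_{-i}$ is $x$ with entry $i$ set to zero. We put $q_i=\Pr[i\in S]$ and $q_{ij}=\Pr[i,j\in S]$ for $i\ne j$. The symbols $\mathbb E_i$ and $\Pr_i$ denote conditioning on $i\in S$. **For a fixed data set, all probabilities refer to a uniformly chosen column.**

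## 2 Algorithm

COLD is given in Algorithm 1. Here $K$ bounds the constants of the model, and $\varepsilon=\varepsilon(K)$ is a small constant. Every expectation is an average over the same $p$ samples.

> **Algorithm 1: COLD.** Input: $Y$, $k$, $m$, $K$.
>
> **Propose.** For each sample $u$, let $f_u(y)=\mathbf 1\{|\langle u,y\rangle|\ge 1/(2K^2)\}$ and $M_u=\theta^{-1}\mathbb E[f_u(y)\,yy^\top]$. Let $P_u$ project onto the eigenvectors of $M_u$ with eigenvalue above $\varepsilon$. For each sample $v$ with $P_uv\ne0$, list the candidate $P_uv/\|P_uv\|$.
>
> **Prune.** For each candidate $w$, let $N_w=\theta^{-1}\mathbb E[\langle w,y\rangle^2yy^\top]$. Keep $w$ if
> $$w^\top N_ww\ge \tfrac1{32K^5}\quad\text{and}\quad z^\top N_wz\le\sqrt\varepsilon\ \text{ for all unit } z\perp w.$$
> Greedily select a maximal set $w_1,w_2,\dots$ of survivors with $|\langle w_i,w_j\rangle|\le1/2$.
>
> **Sharpen.** Let $s_w(y)=\mathrm{sign}\,\mathcal T_{1/(2K)}(\langle w,y\rangle)$. Repeat $\lceil\log_2(\sqrt k/\varepsilon)\rceil$ times: replace each $w_i$ by $\mathbb E[s_{w_i}(y)\,y]$, normalized. Give each sample $y$ the signed support $(s_{w_i}(y))_i$.
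>
> **Alternate.** Set $B^{(0)}=[w_1,\dots,w_m]$ and
> $$\mathcal C=\{B:\ B_i-w_i\perp w_i,\ \ \|B_i-w_i\|\le\sqrt{\varepsilon/k}\ \text{ for all } i\}.$$
> For $t=0,1,\dots$:
> - *Predict.* For each sample, let $\hat x$ minimize $\|B^{(t)}\hat x-y\|$ on its assigned support.
> - *Report.* Output $A_i^{(t)}=B_i^{(t)}/\|B^{(t)}_i\|$ and $x^{(t)}_i=\|B^{(t)}_i\|\,\hat x_i$.
> - *Learn.* Set $B^{(t+1)}=\mathrm{Proj}_{\mathcal C}\big(B^{(t)}-\eta\,\mathbb E[(B^{(t)}\hat x-y)\hat x^\top]\big)$, with $\eta=\varepsilon/(k\theta)$.

**Propose and Prune stages.** For a typical $u$, the range of $P_u$ has dimension $O(k)$ and nearly contains the atoms of $u$. If $v$ shares one of these atoms, the rest of $v$ typically puts energy $O(k\sigma)$ in that range. So $P_uv$ is close to a multiple of the shared atom. The test discards candidates that are far from every atom.

**Sharpen and Alternate stages.** Sharpen is a single-neuron Hebbian rule. It reaches the accuracy at which thresholding is correct on every sample. Alternate removes the remaining bias by re-estimating the coefficients, as NOODL does.

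Counting an eigendecomposition as $O(n^3)$ operations, the first three stages cost $O(p^2(p+n)n^2)$. Each alternating step costs $O(pnk^2+mn)$.

## 3 Main Result

We need one measure of coherence for each factor.

**Definition 1.** A matrix with unit columns is *$\mu$-incoherent* if distinct columns have inner product at most $\mu/\sqrt n$ in magnitude.

**Definition 2.** The *conditional coherence* of a coefficient matrix or distribution is
$$\sigma=\max_i\big\|\mathbb E_i[x_{-i}x_{-i}^\top]\big\|.$$

**Definition 3.** Fix a constant $K_0\ge1$. A coefficient matrix or distribution is *balanced* if
$$|S|\le k,\qquad 1/K_0\le|x_i|\le K_0\ \text{ on } S,\qquad \theta/K_0\le q_i\le K_0\theta,\qquad q_{ij}\le K_0\theta^2.$$
It is in the *class $\mathcal D$* if, in addition, $q_{ij}\ge\theta^2/K_0$ and, conditioned on $S$, the non-zero entries are centered and pairwise independent.

This is the class of Arora et al. (2015) and Rambhatla et al. (2019), with bounded magnitudes in place of sub-Gaussian tails and unit variance.

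Our theorem uses the following assumptions, with a constant $K\ge2$.

- **A.1** $A^*$ is $\mu$-incoherent, $\|A^*\|^2\le K$, and $k\mu/\sqrt n\le\varepsilon^2$.
- **A.2** $|S|\le k$, $\ 1/K\le|x^*_i|\le K$ on $S$, and $\theta/K\le q_i\le K\theta$.
- **A.3** $(\theta/K)I\preceq\mathbb E[x^*x^{*\top}]\preceq K\theta I+R$ for some symmetric $R$ with $\|R\|_F\le K\theta k$.
- **A.4** $k\sigma\le\varepsilon^2$.

Up to its constant, the sparsity bound in A.1 is the classical condition for decoding with a known dictionary. The norm bound allows $m=O(n)$. Some lower bound as in A.3 is necessary, because a rank-deficient $X^*$ does not determine $A^*$. The upper bound in A.3 holds for all balanced coefficients.

**Theorem 1 (Main Result).** *For every $K\ge2$ there is $\varepsilon>0$ with the following property. Let $(A^*,X^*)$ be any pair of matrices satisfying A.1–A.4, and run Algorithm 1 on $Y=A^*X^*$. Up to one signed permutation of the atoms, it finds the signed support of every sample. Moreover, with $\omega=\varepsilon/(8K)$, for all $t\ge0$,*
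$$\|A^{(t)}-A^*\|_F^2+\max_{j}\|x^{(t)}_{(j)}-x^*_{(j)}\|^2\ \le\ m\,(1-\omega/k)^t .$$

Thus $O(k\log(m/\delta))$ alternating steps give error $\delta$. Also, for given $m$ and $k$, a data matrix has at most one factorization satisfying A.1–A.4, up to signed permutation.

Balanced coefficients always have $\sigma=O(k^2/m)$, and in the class $\mathcal D$ we have $\sigma=O(k/m)$. This gives two sparsity ranges.

**Corollary 1.** *There are $c,C>0$ depending only on $K_0$ such that the following holds. Let $A^*$ be $\mu$-incoherent, with $\|A^*\|^2\le K_0$ and $k\mu\le c\sqrt n$. The conclusion of Theorem 1 holds, with $K=2K_0^4$:*

*(a) with probability at least $1-1/m$, if $k\le c\sqrt m$ and $X^*$ consists of $p\ge Cmk\log m$ independent draws from a distribution in $\mathcal D$;*

*(b) always, if $k\le c\,m^{1/3}$ and $X^*$ is balanced with $X^*X^{*\top}/p\succeq(\theta/K_0)I$.*

In part (b), the values may be non-negative, may be functions of the support, or may be chosen by an adversary who knows $A^*$.

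## 4 Optimality of COLD

The dictionaries in this section are orthonormal, so $m=n$ and A.1 holds trivially.

**Theorem 2 (Non-identifiability).** *Let $k\ge4$ be a power of two.*

*(a) Let $n=k^2$. There are a distribution in $\mathcal D$ with values $\pm1$, and $k+1$ orthonormal dictionaries, such that $A^*x^*$ has the same law for all of them. Atoms of different dictionaries have inner product $\pm1/\sqrt n$.*

*(b) Let $n=k^2$. There is a distribution in $\mathcal D$ for which the identity and Hadamard dictionaries give the same law of $y$, although any three coordinates of $x^*$ are distributed exactly as for a uniform support with independent uniform signs.*

*(c) Let $n=hk^2$, where $h$ is a power of two and $1\le h\le k/2$. There is a balanced $\{0,\pm1\}$ matrix $X$ with $XX^\top/p=\theta I$ and $k\sigma=1$, and an orthogonal matrix $U$ with entries in $\{0,\pm1/k\}$, such that $U^\top X$ is a column permutation of $X$.*

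In (a), draw the dictionary uniformly from the $k+1$ choices. The data are independent of this choice, and no vector is within distance $1/2$ of two of the atoms, up to sign. So an estimator that outputs $n$ vectors finds on average at most a $1/(\sqrt n+1)$ fraction of the true atoms. This holds with unlimited data and a known coefficient distribution.

In (c), $I\cdot X$ and $U\cdot(U^\top X)$ are two factorizations of the same matrix. Both satisfy A.1–A.3 with $k\sigma=1$. Hence A.4 is tight up to its constant for sparsities from $(2n)^{1/3}$ to $\sqrt n$. Both parts of Corollary 1 are tight as well.

The value $1$ is exactly where an unrelated rival dictionary first becomes possible.

**Proposition 1 (Uncertainty principle).** *Let $A^*$ be orthonormal, $x^*\in\{0,\pm1\}^m$, $|S|\le k$ and $q_i=\theta$. Let $b$ be a unit vector such that $\langle b,y\rangle$ lies in $\{0,\pm1\}$ and is non-zero with probability $\theta$. Then*
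$$\sqrt{k\sigma}+\sqrt{\sigma+\|A^{*\top}b\|_\infty^2}\ \ge\ 1 .$$

For the columns of $U$ in Theorem 2(c), the left side is $1+O(k^{-1/2})$.

We next rule out ambiguity by a promise. In the *warm-start problem*, an algorithm receives $k$ and independent samples $A^*x^*$, with $x^*$ in the class $\mathcal D$ for $K_0=4$. It is promised that $A^*$ is, up to signed permutation, the only orthonormal basis in which the data are almost surely $k$-sparse. With probability at least $2/3$, it must output a matrix whose columns are within $1/3$ of those of $A^*$, up to signed permutation.

**Theorem 3 (Hardness).** *Suppose a randomized polynomial-time algorithm solves the warm-start problem for all $k\le k_0(n)$.*

*(a) If $k_0(n)=n^{1/2+\delta}$ for some $\delta>0$, then $\mathrm{NP}=\mathrm{RP}$.*

*(b) If $k_0(n)/\sqrt{n\log n}\to\infty$, then the randomized ETH is false.*

This is hardness of identifying the atoms. We do not claim hardness of approximating the best sparsity.

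The difficulty lies entirely in the initialization. For orthonormal dictionaries and the class $\mathcal D$, the Alternate stage converges from column-wise distance $\frac12\sqrt{\varepsilon/k}$ for all $k\le cn$ (Lemma 4 and the remark in Appendix D). So local convergence does extend far beyond $\sqrt n$, as Rambhatla et al. (2019) expected.

## 5 Future Work

Our analysis assumes noiseless data, bounded $\|A^*\|$, bounded magnitudes and comparable atom frequencies. The right condition for $m\gg n$ remains open. The Propose and Prune stages are neither online nor neural, and we do not know whether a local learning rule can reach $k\sigma\asymp1$ from random weights. The factor $\sqrt{\log n}$ between Corollary 1(a) and Theorem 3(b) also remains for instances with a unique dictionary.

## 6 Conclusions

Decoding with a known incoherent dictionary is governed by $k\mu/\sqrt n$. Learning the dictionary is governed by a second quantity, $k\sigma$. When both are small, the factors are recovered efficiently with no randomness. At $k\sigma=1$, the dictionary may be undetermined. For the pairwise independent model, this makes $\sqrt n$ a limit of the problem itself.

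## References

- Agarwal, Anandkumar, Netrapalli (2013). A clustering approach to learn sparsely-used overcomplete dictionaries. arXiv:1309.1952.
- Arora, Ge, Ma, Moitra (2015). Simple, efficient, and neural algorithms for sparse coding. COLT.
- Arora, Ge, Moitra (2014). New algorithms for learning incoherent and overcomplete dictionaries. COLT.
- Awasthi, Vijayaraghavan (2018). Towards learning sparsely used dictionaries with arbitrary supports. FOCS.
- Barak, Kelner, Steurer (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. STOC.
- Calabro, Impagliazzo, Kabanets, Paturi (2008). The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. J. Comput. Syst. Sci.
- Charikar, Steinhardt, Valiant (2017). Learning from untrusted data. STOC.
- Christie, Moscoso, Novikov, Papanicolaou, Tsogka (2026). Iterative atom refinement: a monotonicity principle for dictionary learning. arXiv:2609.23812.
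- Cohen, Gillis (2019). Identifiability of complete dictionary learning. SIAM J. Math. Data Sci.
- Donoho, Stark (1989). Uncertainty principles and signal recovery. SIAM J. Appl. Math.
- Hillar, Sommer (2015). When can dictionary learning uniquely recover sparse data from subsamples? IEEE Trans. Inf. Theory.
- Hu, Huang (2023). Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. NeurIPS.
- Ma, Shi, Steurer (2016). Polynomial-time tensor decompositions with sum-of-squares. FOCS.
- Novikov, White (2022). Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.
- Olshausen, Field (1997). Sparse coding with an overcomplete basis set: a strategy employed by V1? Vision Research.
- Rambhatla, Li, Haupt (2019). NOODL: provable online dictionary learning and sparse coding. ICLR.
- Razaviyayn, Tseng, Luo (2015). Computational intractability of dictionary learning for sparse representation. arXiv:1511.01776.
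- Schnass (2018). Convergence radius and sample complexity of ITKM algorithms for dictionary learning. Appl. Comput. Harmon. Anal.
- Tillmann (2015). On the computational intractability of exact and approximate dictionary learning. IEEE Signal Process. Lett.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Valiant, Vazirani (1986). NP is as easy as detecting unique solutions. Theor. Comput. Sci.
- Wocjan, Beth (2005). New construction of mutually unbiased bases in square dimensions. Quantum Inf. Comput.

## A Summary of Notation

We write $A$ for $A^*$, $a_i$ for its columns, and $x$ for $x^*$. Put
$$y_{-i}=Ax_{-i},\qquad \Gamma_i=\mathbb E_i[y_{-i}y_{-i}^\top],\qquad \Sigma=\mathbb E[xx^\top].$$
The matrix $\mathrm{off}(M)$ is $M$ with its diagonal set to zero.

In Appendices B–D, the symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $K$, and never on $\varepsilon$. We choose $\varepsilon$ last, small enough for the finitely many inequalities that require it.

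Assumptions A.1 and A.2 give, for every sample and every $i$,
$$\|y\|^2,\ \|y_{-i}\|^2\le K^3k,\qquad |\langle a_i,y\rangle-x_i|\le K\varepsilon^2,\qquad\|A_S^\top A_S-I\|\le\varepsilon^2. \tag{2}$$
The last bound follows from Gershgorin's theorem. With A.4 and $\|\Gamma_i\|_F^2\le\|\Gamma_i\|\operatorname{tr}\Gamma_i$, we also have
$$\|\Gamma_i\|\le K\sigma\le K\varepsilon^2/k,\qquad \operatorname{tr}\Gamma_i\le K^3k,\qquad\|\Gamma_i\|_F\le K^2\varepsilon. \tag{3}$$

## B Proof of Theorem 1

### Overview

Independence is usually used to make the unpaired fourth moments vanish. The following claim bounds their total effect using only $\sigma$.

**Claim 1.** *Under A.1, A.2 and A.4, the following hold.*

*(a) For every function $f$ of the sample,*
$$\mathbb E[f\,yy^\top]=\sum_j\mathbb E[fx_j^2]\,a_ja_j^\top+Z_f,\qquad\|Z_f\|_F^2\lesssim\varepsilon^2\theta\,\mathbb E f^2 .$$

*(b) For all unit vectors $w,z$,*
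$$\mathbb E\big[\langle w,y\rangle^2\langle z,y\rangle^2\big]\lesssim\theta\Big(\sum_j\langle w,a_j\rangle^2\langle z,a_j\rangle^2+\varepsilon^2\Big).$$
*In particular, $\mathbb E\langle w,y\rangle^4\lesssim\theta$.*

We follow the four stages of the algorithm. The lemmas are proved in Appendix C, and the claim in Appendix D.

### Step I: Every atom is proposed

**Lemma 1.** *For every $i$, some candidate is within $O(\sqrt\varepsilon)$ of $a_i$ or $-a_i$.*

### Step II: Only atoms survive

**Lemma 2.** *Prune selects exactly $m$ vectors. After a signed permutation of the atoms, $\|w_i-a_i\|\lesssim\varepsilon^{1/4}$ for all $i$.*

### Step III: The estimates become accurate enough to decode

**Lemma 3.** *After Sharpen, $\|w_i-a_i\|\lesssim\varepsilon/\sqrt k$ for all $i$.*

### Step IV: Alternation removes the bias

**Lemma 4.** *Assume A.1–A.3, and only $\sigma\le\varepsilon^2$ in place of A.4. Let $w_i$ be unit vectors with $\|w_i-a_i\|\le\frac12\sqrt{\varepsilon/k}$. Then $s_{w_i}(y)=\mathrm{sign}(x_i)$ for every sample and every $i$, and Alternate satisfies the error bound of Theorem 1.*

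### Step V: Combining the steps

*Proof of Theorem 1.* Lemmas 1–3 give $m$ unit vectors with $\|w_i-a_i\|\lesssim\varepsilon/\sqrt k$. For small $\varepsilon$, this distance is at most $\frac12\sqrt{\varepsilon/k}$. Since A.4 implies $\sigma\le\varepsilon^2$, Lemma 4 applies. ∎

## C Appendix: Proof of Lemmas

### Proof of Lemma 1

Let $\tau=1/(2K^2)$. Take any sample $u$, with coefficients $x^u$ and support $S_u$. On the event $j\in S$, write
$$\langle u,y\rangle=x_jx_j^u+x_j\big(\langle a_j,u\rangle-x^u_j\big)+\langle u,y_{-j}\rangle .$$
The first term is zero if $j\notin S_u$, and has magnitude at least $2\tau$ otherwise. By (2), the second has magnitude at most $K^2\varepsilon^2\le\tau/2$. By (2) and (3), the third satisfies $\mathbb E_j\langle u,y_{-j}\rangle^2\lesssim\varepsilon^2$. Markov's inequality gives
$$\Pr\nolimits_j[f_u=1]\lesssim\varepsilon^2\quad(j\notin S_u),\qquad\Pr\nolimits_j[f_u=0]\lesssim\varepsilon^2\quad(j\in S_u). \tag{4}$$

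**Choice of $u$.** Fix $i$. By A.3 and (3), the average of $\mathbb E\langle u_{-i},y\rangle^2$ over the samples $u$ with $i\in S_u$ is
$$\operatorname{tr}(A^\top\Gamma_iA\,\Sigma)\le K^2\theta\operatorname{tr}\Gamma_i+K\|\Gamma_i\|_F\|R\|_F\lesssim\theta k .$$
Fix such a sample $u$ whose value is at most this average. If $i\notin S$, then $|\langle u-u_{-i},y\rangle|\le K^2\varepsilon^2\le\tau/2$ by (2). Hence
$$\mathbb Ef_u\le q_i+4\tau^{-2}\,\mathbb E\langle u_{-i},y\rangle^2\lesssim\theta k. \tag{5}$$

**The rank of $P_u$ is $O(k)$.** Put $d_j=\theta^{-1}\mathbb E[f_ux_j^2]$. By Claim 1(a),
$$M_u=\sum_{j\in S_u}d_ja_ja_j^\top+\sum_{j\notin S_u}d_ja_ja_j^\top+\theta^{-1}Z_{f_u}.$$
The first matrix has rank at most $k$. By (4), the second has norm at most $K\max_{j\notin S_u}d_j=O(\varepsilon^2)$, which is at most $\varepsilon/2$. By (5), the third has squared Frobenius norm $O(\varepsilon^2k)$, so it has $O(k)$ eigenvalues above $\varepsilon/2$. By Weyl's inequalities, $M_u$ has $O(k)$ eigenvalues above $\varepsilon$.

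**The range of $P_u$ nearly contains $a_i$.** Let $z$ be a unit vector with $P_uz=0$. Using $(\alpha+\beta)^2\ge\alpha^2/2-\beta^2$,
$$\varepsilon\ge z^\top M_uz\ge\frac1K\mathbb E_i\big[f_u\langle z,y\rangle^2\big]\ge\frac1K\Big(\frac{\langle z,a_i\rangle^2}{2K^2}\Pr\nolimits_i[f_u=1]-K\sigma\Big).$$
By (4), the probability is at least $1/2$. So $\|a_i-P_ua_i\|\lesssim\sqrt\varepsilon$.

**Choice of $v$.** The average of $\|P_uv_{-i}\|^2$ over the samples $v$ with $i\in S_v$ is $\operatorname{tr}(P_u\Gamma_i)\lesssim k\sigma\le\varepsilon^2$. For some such $v$, therefore, $\|P_uv-x_i^va_i\|\lesssim\sqrt\varepsilon$. Since $|x_i^v|\ge1/K$, normalizing proves the lemma. ∎

### Proof of Lemma 2

By (3) and Markov's inequality, every unit vector $z$ satisfies
$$\Pr\nolimits_i\big[|\langle z,y_{-i}\rangle|\le2\sqrt{K\sigma}\big]\ge3/4. \tag{6}$$

**The candidates of Lemma 1 survive.** The test is invariant under $w\mapsto-w$, so let $\|w-a_i\|\le\delta=O(\sqrt\varepsilon)$. By (6), $|\langle w,y\rangle|\ge1/(2K)$ with probability at least $3/4$ given $i\in S$. Hence
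$$w^\top N_ww\ge\tfrac{3}{4K}(2K)^{-4}\ge\tfrac1{32K^5}.$$
For a unit $z\perp w$ we have $|\langle z,a_i\rangle|\le\delta$. For $j\ne i$ we have $|\langle w,a_j\rangle|\le\delta+\varepsilon^2$. By Claim 1(b),
$$z^\top N_wz\lesssim\delta^2+K(\delta+\varepsilon^2)^2+\varepsilon^2\lesssim\varepsilon ,$$
so $z^\top N_wz\le\sqrt\varepsilon$.

**Every survivor is near an atom.** Let $w$ survive. The first test and Claim 1(b) give
$$1\lesssim\sum_j\langle w,a_j\rangle^4+\varepsilon^2\le K\max_j\langle w,a_j\rangle^2+\varepsilon^2 .$$
So $|\langle w,a_i\rangle|\gtrsim1$ for some $i$. Let $z\perp w$ be a unit vector. Given $i\in S$, the events in (6) for $w$ and $z$ both hold with probability at least $1/2$, and then $|\langle w,y\rangle|\gtrsim1$. The second test gives
$$\sqrt\varepsilon\ge z^\top N_wz\gtrsim\big(|\langle z,a_i\rangle|/K-2\sqrt{K\sigma}\big)_+^2 .$$
Thus $|\langle z,a_i\rangle|\lesssim\varepsilon^{1/4}$ for all such $z$, and $w$ is within $O(\varepsilon^{1/4})$ of $\pm a_i$.

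Two survivors therefore have inner product above $1/2$ in magnitude exactly when they are near the same atom. The greedy selection keeps one survivor per atom. ∎

### Proof of Lemma 3

By (2), for every unit vector $w$,
$$|\langle w-a_i,y\rangle|<1/(4K)\quad\Longrightarrow\quad s_w(y)=\mathrm{sign}(x_i). \tag{7}$$
Let $\delta=\|w-a_i\|$. Claim 1(b) gives $\mathbb E\langle w-a_i,y\rangle^4\lesssim\theta\delta^4$. So the event $s_w(y)\neq\mathrm{sign}(x_i)$ has probability $O(\theta\delta^4)$. By Hölder's inequality, for every unit $z$,
$$\big|\mathbb E[(s_w(y)-\mathrm{sign}\,x_i)\langle z,y\rangle]\big|\lesssim(\theta\delta^4)^{3/4}\theta^{1/4}=\theta\delta^3 .$$
Also,
$$\mathbb E[\mathrm{sign}(x_i)\,y]=q_i\,\mathbb E_i|x_i|\;a_i+q_i\,\mathbb E_i[\mathrm{sign}(x_i)\,y_{-i}].$$
The coefficient of $a_i$ is at least $\theta/K^2$. By Cauchy–Schwarz and (3), the last term has norm at most $q_i\sqrt{K\sigma}$. Hence one update replaces $\delta$ by at most $C(\delta^3+\varepsilon/\sqrt k)$, where $C=C(K)$.

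Initially $\delta_0\lesssim\varepsilon^{1/4}$. By induction, $C\delta_t^2\le1/2$ and $\delta_t\le2^{-t}\delta_0+2C\varepsilon/\sqrt k$ for all $t$. The prescribed number of updates gives the lemma. ∎

### Proof of Lemma 4

By (2), $|\langle w_i-a_i,y\rangle|\lesssim\sqrt\varepsilon$ for every sample. So (7) gives all signed supports.

**Setup.** Put $\rho=\sqrt{\varepsilon/k}$ and $D=\mathrm{diag}(\langle a_i,w_i\rangle)$. The diagonal entries of $D$ lie in $[1/2,1]$. Let $\bar A=AD^{-1}$ and $\bar x=Dx$, so that $y=\bar A\bar x$. The vector $\bar A_i-w_i$ is orthogonal to $w_i$, and its norm is $\tan\angle(a_i,w_i)\le\rho$. Thus $\bar A\in\mathcal C$.

Let $B\in\mathcal C$ and $\Delta=B-\bar A$. Then $\Delta_i\perp w_i$, and both $\|\Delta_i\|$ and $\|B_i-a_i\|$ are at most $2\rho$. With (2), every support $S$ satisfies
$$\|\Delta_S\|\le2\sqrt\varepsilon,\qquad\|B_S-A_S\|\le2\sqrt\varepsilon,\qquad\|B_S^+\|\le2 .$$
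Let $e=\Delta\bar x$, and let $\Pi$ project onto the range of $B_S$. Since $y=B\bar x-e$,
$$\hat x_S=\bar x_S-B_S^+e,\qquad B\hat x-y=(I-\Pi)e. \tag{8}$$
Put $Q=\mathbb E\|e\|^2$. By A.3,
$$Q\ge(\theta/K)\|\Delta D\|_F^2\ge\theta\|\Delta\|_F^2/(4K). \tag{9}$$

**Re-fitting the coefficients absorbs little of $e$.** Since $\Delta_i\perp w_i$,
$$\langle a_i,e\rangle=\bar x_i\langle a_i-w_i,\Delta_i\rangle+\langle D\Delta^\top a_i,x_{-i}\rangle .$$
Therefore
$$\mathbb E\|A_S^\top e\|^2=\sum_iq_i\,\mathbb E_i\langle a_i,e\rangle^2\lesssim\theta\big(\rho^2\|\Delta\|_F^2+\sigma\|\Delta^\top A\|_F^2\big)\lesssim\varepsilon Q .$$
Moreover $\|\Pi e\|\le2\|B_S^\top e\|\le2\|A_S^\top e\|+4\sqrt\varepsilon\|e\|$. So $\mathbb E\|\Pi e\|^2\lesssim\varepsilon Q$.

**Descent.** Let $g=\mathbb E[(B\hat x-y)\hat x^\top]$. By (8),
$$\langle g,\Delta\rangle=\mathbb E\big\langle(I-\Pi)e,\ e-\Delta_SB_S^+e\big\rangle\ge Q-\mathbb E\|\Pi e\|^2-4\sqrt\varepsilon\,Q\ge Q/2 .$$
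Next, $\|\hat x\|^2\le4\|y\|^2\lesssim k$. For any matrix $V$ with $\|V\|_F=1$, it follows that $\mathbb E\|V\hat x\|^2\lesssim k\sum_iq_i\|V_i\|^2\lesssim k\theta$. Cauchy–Schwarz gives $\langle g,V\rangle\lesssim\sqrt{k\theta Q}$, so $\|g\|_F^2\lesssim k\theta Q$.

Projection onto the convex set $\mathcal C$ does not increase the distance to $\bar A$. With $\eta=\varepsilon/(k\theta)$ and (9), the next error $\Delta'$ satisfies
$$\|\Delta'\|_F^2\le\|\Delta\|_F^2-\eta Q+O(\varepsilon)\eta Q\le\|\Delta\|_F^2-\eta Q/2\le(1-\omega/k)\|\Delta\|_F^2 .$$

**Output.** Since $\|\bar A_i\|\ge1$, we have $\|B_i/\|B_i\|-a_i\|\le2\|\Delta_i\|$. Since $x_i=\|\bar A_i\|\bar x_i$,
$$\big|\|B_i\|\hat x_i-x_i\big|\le2|\hat x_i-\bar x_i|+K\|\Delta_i\|.$$
By (8), $\|\hat x-\bar x\|\lesssim\sqrt k\|\Delta\|_F$. So the left side in Theorem 1 is $O(k\|\Delta^{(t)}\|_F^2)$. Finally, $\|\Delta^{(0)}\|_F^2\le m\varepsilon/k$, and the factor $\varepsilon$ absorbs the constant. ∎

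## D Appendix: Proofs of Intermediate Results

### Proof of Claim 1

Let $G$ have zero diagonal and rows $G_{(i,:)}$. Then $x^\top Gx=\sum_{i\in S}x_i\langle G_{(i,:)},x_{-i}\rangle$. By Cauchy–Schwarz,
$$\mathbb E(x^\top Gx)^2\le K^2k\sum_iq_i\,\mathbb E_i\langle G_{(i,:)},x_{-i}\rangle^2\le K^3\theta\,k\sigma\,\|G\|_F^2. \tag{10}$$
Also, $\mathbb E[x_i^2x_j^2]\le K^2q_i\,\mathbb E_ix_j^2\le K^3\theta\sigma$ for $i\ne j$. So every $d\in\mathbb R^m$ satisfies
$$\mathbb E\Big(\sum_jd_jx_j^2\Big)^2\le K^5\theta\|d\|^2+K^3\theta\sigma\|d\|_1^2. \tag{11}$$

(a) We have $Z_f=AGA^\top$ with $G=\mathbb E[f\,\mathrm{off}(xx^\top)]$. By (10) and A.4,
$$\|G\|_F^2=\mathbb E[f\,x^\top Gx]\lesssim\varepsilon\sqrt{\theta\,\mathbb Ef^2}\,\|G\|_F.$$
Now use $\|Z_f\|_F\le K\|G\|_F$.

(b) Let $\beta=A^\top w$ and $\zeta=A^\top z$, whose norms are at most $\sqrt K$. Then
$$\langle w,y\rangle\langle z,y\rangle=\sum_j\beta_j\zeta_jx_j^2+x^\top\mathrm{off}(\beta\zeta^\top)x .$$
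Apply (11) to the first term, using $\sum_j|\beta_j\zeta_j|\le K$, and (10) to the second. ∎

### Proof of Proposition 1

Here (10) and (11) hold with $K=1$. Let $\beta=A^\top b$, a unit vector. The variable
$$\langle b,y\rangle^2=\sum_j\beta_j^2x_j^2+x^\top\mathrm{off}(\beta\beta^\top)x$$
has $L^2$ norm $\sqrt\theta$. Its two terms have $L^2$ norms at most $\sqrt{\theta(\|\beta\|_\infty^2+\sigma)}$ and $\sqrt{\theta k\sigma}$. Apply the triangle inequality. ∎

### Proof of Corollary 1

For balanced coefficients, the diagonal entries of $\Sigma$ lie in $[\theta/K_0^3,K_0^3\theta]$. The other entries have magnitude at most $K_0^3\theta^2$. So $R=\mathrm{off}(\Sigma)$ has $\|R\|_F\le K_0^3\theta k$. Also, $\mathbb E_ix_j^2\le K_0^4\theta$ for $j\ne i$.

(b) By Cauchy–Schwarz, a $k$-sparse vector $v$ satisfies $vv^\top\preceq k\,\mathrm{diag}(v_j^2)$. Hence $k\sigma\le K_0^4k^3/m$, and A.1–A.4 hold for small $c$.

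(a) For the distribution, $\Sigma$ and $\mathbb E_i[x_{-i}x_{-i}^\top]$ are diagonal. So $k\sigma\le K_0^4k^2/m\le\varepsilon^2/(2e)$ for small $c$. We pass to the sample by applying Lemma 5 three times.

1. Apply it to the indicators of $i\in S$. The number $p_i$ of samples that use atom $i$ lies in $[pq_i/2,2pq_i]$.
2. Apply it to $\Sigma^{-1/2}xx^\top\Sigma^{-1/2}$, whose norm is at most $K_0^5m$. The empirical second moment lies between $\Sigma/2$ and $2\Sigma$.
3. Condition on which samples use atom $i$. Their matrices $x_{-i}x_{-i}^\top$ are independent, with norm at most $K_0^2k$. Their sum has norm above $s=p_i\varepsilon^2/k$ with probability at most $m2^{-s/(K_0^2k)}$. By the first item, $s/k\ge C\varepsilon^2\log m/(2K_0)$.

For large $C$, a union bound gives A.1–A.4 for the sample with probability at least $1-1/m$. ∎

**Remark.** If only $k\le cm$, the third item with $s=p_i\varepsilon^2$ shows that the sample has $\sigma\le\varepsilon^2$. For orthonormal dictionaries, Lemma 4 therefore applies throughout this range.

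## E Appendix: Proofs of Theorems 2 and 3

Let $q=2^d\ge4$ and $N=q^2$. Index $\mathbb R^N$ by $\mathbb F_2^{2d}$, equipped with a non-degenerate symmetric bilinear form $v\cdot w$. The Hadamard matrix $H_{vw}=(-1)^{v\cdot w}/q$ is symmetric and orthogonal. For a subspace $V$, define the *random comb*
$$c_V(v)=\xi\,(-1)^{b\cdot v}\,\mathbf 1\{v\in a+V\},$$
where $a,b\in\mathbb F_2^{2d}$ and $\xi\in\{\pm1\}$ are independent and uniform.

**Claim 2.** *Given its support, the non-zero entries of $c_V$ are 3-wise independent uniform signs. Moreover, $Hc_V$ has the law of $(|V|/q)\,c_{V^\perp}$.*

*Proof.* Three distinct points over $\mathbb F_2$ are affinely independent, and $(\xi,b)$ defines a uniformly random affine function. This gives the first statement. Summing over $a+V$ gives
$$(Hc_V)(w)=\frac{|V|}q\,\xi(-1)^{a\cdot b}\,(-1)^{a\cdot w}\,\mathbf 1\{w\in b+V^\perp\}.$$
The triple $(\xi(-1)^{a\cdot b},b,a)$ is again uniform. ∎

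For a uniformly random subspace $V$ of the stated dimension, define
$$g_0=c_V\ \ (\dim V=d),\qquad g_+=c_V\ \ (\dim V=d+1),\qquad g_-=2c_V\ \ (\dim V=d-1).$$
Their sparsities are $q$, $2q$ and $q/2$. By Claim 2, $H$ preserves the law of $g_0$ and exchanges the laws of $g_+$ and $g_-$.

### Proof of Theorem 2

Let $q=k$, and let $\psi(z)=(-1)^{\mathrm{Tr}\,z}$, where $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace.

**(a)** Identify $\mathbb F_2^{2d}$ with $\mathbb F_q^2$, using the form $(t,u)\cdot(t',u')=\mathrm{Tr}(tu'+ut')$. Let $x=c_V$, where $V$ is a uniform one-dimensional $\mathbb F_q$-subspace. The support is a uniform affine line, so $q_i=1/q$ and $q_{ij}=1/(q(q+1))$. By Claim 2, $x$ is in the class $\mathcal D$. Since $V^\perp=V$, the matrix $H$ preserves its law.

For $\alpha\in\mathbb F_q$, let $D_\alpha=\mathrm{diag}\,\psi(\alpha tu)$. Along a line with parameter $s$, we have $\alpha tu=c_0+c_1s+c_2s^2$. In characteristic two, the map $s\mapsto\mathrm{Tr}(c_1s+c_2s^2)$ is additive. So, given the line, $D_\alpha$ multiplies $x$ by a fixed signed character, which is absorbed into $(\xi,b)$.

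Thus the $q+1$ orthogonal matrices $I$ and $D_\alpha H$ all preserve the law of $x$. The entries of $D_\alpha H$ are $\pm1/q$. For $\gamma=\alpha+\beta\neq0$, each entry of $(D_\alpha H)^\top D_\beta H$ has the form
$$q^{-2}\sum_{t,u}\psi(\gamma tu+c_1t+c_2u).$$
The sum over $t$ forces $u=c_1/\gamma$, so the entry is $\pm1/q$.

**(b)** Take $x=g_0$. The affine group of $\mathbb F_2^{2d}$ is 3-transitive and preserves the law of the support. So a given set of $j\le3$ points lies in the support with probability $\binom qj/\binom Nj$, as for a uniform $q$-subset. These numbers determine the joint law of any three support indicators. Claim 2 gives the rest.

**(c)** Fix an additive subgroup $\Lambda\subset\mathbb F_q$ of size $h$, and fix $\lambda_0\notin\Lambda$. Let $\Lambda^\perp=\{z:\psi(\lambda z)=1\text{ for all }\lambda\in\Lambda\}$. Let $Z$ be a set of representatives of its $h$ cosets. Put
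$$\varphi(z)=\frac1h\sum_{\lambda\in\lambda_0+\Lambda}\psi(\lambda z)=\psi(\lambda_0z)\,\mathbf 1\{z\in\Lambda^\perp\}.$$
Since $0\notin\lambda_0+\Lambda$, we have $\sum_z\varphi(z)=0$.

Consider the functions
$$f(t,u,z)=\sum_{\lambda\in\lambda_0+\Lambda}f_\lambda(t,u)\,\psi(\lambda z).$$
Their values on $\mathbb F_q^2\times Z$ identify them with $\mathbb R^n$. Orthogonality of characters gives $\langle f,f'\rangle=h\sum_\lambda\langle f_\lambda,f'_\lambda\rangle$. Let $X$ have the $q^4$ columns
$$x_{abce}(t,u,z)=\mathbf 1\{u=at+b\}\,\varphi(z+ct+e),\qquad a,b,c,e\in\mathbb F_q .$$

*Statistics of $X$.* Each column has exactly one non-zero entry for each $t$. Each entry is a symmetric random variable, non-zero with probability $1/(qh)=\theta$. Entries with different $t$ are independent, and distinct entries with equal $t$ are never both non-zero. So $X$ is balanced and $\Sigma=\theta I$.

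Condition on $i=(t_0,u_0,z_0)\in S$. Then $(a,c)$ is uniform and $x_{-i}=\pm v_{ac}$, where
$$v_{ac}(t,u,z)=\mathbf 1\{t\ne t_0,\ u+u_0=a(t+t_0)\}\,\varphi\big(z+z_0+c(t+t_0)\big).$$
Vectors with different $a$ have disjoint supports. For equal $a$,
$$\langle v_{ac},v_{ac'}\rangle=\sum_{s\ne0}\varphi\big((c+c')s\big),$$
which is $q-1$ if $c=c'$ and $-1$ otherwise. The Gram matrix of these $q^2$ vectors is therefore block diagonal with blocks $qI-\mathbf 1\mathbf 1^\top$, and its norm is $q$. Hence $\sigma=q/q^2=1/k$.

*The second dictionary.* Define
$$(Uf)_\lambda(t',u')=\frac1q\sum_{t,u}\psi\big(\lambda(tu'+ut')\big)f_\lambda(t,u).$$
Each $\lambda$ is non-zero, so $U$ is symmetric and orthogonal. Its entries are $q^{-1}\varphi(z+z'+tu'+ut')\in\{0,\pm1/k\}$. Finally,
$$(Ux_{abce})_\lambda(t',u')=\frac1{hq}\sum_t\psi\big(\lambda[\,t(u'+at'+c)+bt'+e\,]\big)=\frac1h\mathbf 1\{u'=at'+c\}\,\psi\big(\lambda(bt'+e)\big).$$
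This says that $Ux_{abce}=x_{acbe}$. ∎

### The sparsest directions of a comb

**Claim 3.** *Let $q\ge16$, and let $y\in\mathbb R^{rN}$ consist of $r$ independent copies of $g_0$. Every unit vector $w$ satisfies $\Pr[\langle w,y\rangle\ne0]\ge1/q$. Equality forces $w$ to be supported on one block, and to equal there a column of $I$ or of $H$, up to sign.*

*Proof.* First let $r=1$ and $W=\langle w,g_0\rangle$, so that $\mathbb EW^2=1/q$. Put $\pi_j=\binom qj/\binom Nj$.

The mean of $g_0(v_1)\cdots g_0(v_4)$ vanishes unless $v_1+\dots+v_4=0$. In that case it is $\pi_1$ if the points coincide, $\pi_2$ if they form two pairs, and $\pi_3$ if they are distinct. The sum of $w_{v_1}\cdots w_{v_4}$ over all zero-sum quadruples is $N\|Hw\|_4^4$. Since $\pi_1-3\pi_2+2\pi_3=N\pi_3$,
$$\mathbb EW^4=N\pi_3F(w)+3(\pi_2-\pi_3),\qquad F(w):=\|w\|_4^4+\|Hw\|_4^4 .$$
At a column of $I$ or $H$, we have $F=1+1/N$ and $\mathbb EW^4=1/q$. We show that $F$ is strictly smaller at all other unit vectors, up to sign.

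If $\|w\|_\infty^2$ and $\|Hw\|_\infty^2$ are both at most $1/2$, then $F\le1$. Otherwise, by symmetry, assume $w=\sqrt{1-s^2}\,e_i+u$, where $u\perp e_i$, $\|u\|=s$ and $s^2<1/2$. Then
$$\|w\|_4^4\le(1-s^2)^2+s^4\le1-s^2.$$
The entries of $He_i$ are $\pm1/q$, and $Hu\perp He_i$. So the term linear in $u$ vanishes in the expansion of $\|Hw\|_4^4$, and
$$\|Hw\|_4^4\le1/N+6s^2/N+4s^3/q+s^4 .$$
Thus $F\le1+1/N-s^2(1/2-6/N-4/q)$, and the bracket is positive. The case $r=1$ now follows from $\Pr[W\ne0]\ge(\mathbb EW^2)^2/\mathbb EW^4$.

For several blocks, take two independent symmetric variables that are non-zero with probabilities $\alpha,\beta\in[1/q,1]$. Given that both are non-zero, their sum is non-zero with probability at least $1/2$. So the sum is non-zero with probability at least $\alpha+\beta-\frac32\alpha\beta$. This bilinear function exceeds $1/q$ at the four corners of $[1/q,1]^2$, and hence on the whole square. Induction on the number of non-zero blocks of $w$ completes the proof. ∎

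### Proof of Theorem 3

Take a 3-CNF formula on $r\ge5$ variables with exactly one satisfying assignment. Assume that each clause uses distinct variables. Let $q\ge16$ be a power of two, and set
$$n=rq^2,\qquad k=rq,\qquad A_z=\mathrm{diag}(H^{z_1},\dots,H^{z_r})\quad\text{for } z\in\{0,1\}^r .$$

**The data.** A sample has one block for each variable. We first choose its type, and then draw the blocks independently.

- With probability $1/2$ the sample is *neutral*, and every block is drawn as $g_0$.
- Otherwise choose a uniform clause, with $\ell\le3$ literals. The block of a positive literal is drawn as $g_+$, and the block of a negative literal as $g_-$. A fixed set of $\ell-1$ other blocks is set to zero. The remaining blocks are drawn as $g_0$.

This can be sampled in time $\mathrm{poly}(n)$ from the formula alone.

In the basis $A_z$, the block of a true literal has the law of $g_-$, and the block of a false literal has the law of $g_+$. So a clause with $j$ true literals gives sparsity
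$$(r-2\ell+1)q+2q(\ell-j)+qj/2=(r+1-\tfrac32j)\,q .$$
Neutral samples have sparsity $rq$. Hence the data are almost surely $k$-sparse in $A_z$ if and only if $z$ satisfies the formula. Let $A^*=A_z$ for the satisfying assignment.

**The coefficients are in $\mathcal D$.** Here $\theta=1/q$. Every type has $q_i\le2\theta$ and $q_{ij}\le4\theta^2$. The neutral type alone contributes $q_i\ge\theta/2$ and $q_{ij}\ge\theta^2/4$. The magnitudes are $1$ or $2$, and are determined by the size of the support in each block. By Claim 2, the signs are uniform and pairwise independent given the type and the support. They are therefore so given the support alone.

**The dictionary is unique.** Suppose the data are almost surely $k$-sparse in an orthonormal basis $b_1,\dots,b_n$. For neutral samples,
$$\sum_i\Pr[\langle b_i,y\rangle\ne0]\le k=n/q.$$
By Claim 3, each $b_i$ is a signed column of $I$ or $H$ within one block. No column of $I$ is orthogonal to a column of $H$, so each block uses only one kind. The basis is therefore some $A_{z'}$, up to signed permutation. Then $z'$ satisfies the formula, so $z'=z$.

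**A warm start reveals $z$.** Consider the row of the output indexed by the first coordinate of block $j$. If $z_j=0$, it has an entry of magnitude at least $2/3$. If $z_j=1$, all its entries have magnitude at most $1/q+1/3<1/2$. So we can read off $z$ and check it against the formula. Stopping the algorithm at its time bound, we solve Unique 3-SAT with one-sided error in time $\mathrm{poly}(n)$.

**Parameters.** Note that $k=\sqrt{rn}$.

For (a), let $q$ be the least power of two above $\max(16,r^{1/\delta})$. Then $k\le n^{1/2+\delta}$ and $n=\mathrm{poly}(r)$.

For (b), fix any $\gamma>0$ and let $q=2^{\lceil\gamma r\rceil}$. Then $k^2\le n\log_2n/(2\gamma)$, so $k\le k_0(n)$ for large $r$. The running time is $2^{O(\gamma r)}$, with an implied constant independent of $\gamma$.

Lemma 6 completes both parts. ∎

## F Appendix: Standard Results

**Lemma 5 (Matrix Chernoff; Tropp, 2012).** *Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $L$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $\mathbb EM$. Then*
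$$\Pr[\lambda_{\min}(M)\le\lambda_-/2]\le de^{-\lambda_-/(8L)},\qquad\Pr[\|M\|\ge2\lambda_+]\le de^{-\lambda_+/(3L)},$$
*and $\Pr[\|M\|\ge s]\le d\,2^{-s/L}$ for $s\ge2e\lambda_+$.*

**Lemma 6 (Valiant & Vazirani, 1986; Calabro et al., 2008).** *Unique 3-SAT is the problem of deciding satisfiability of 3-CNF formulas on $r$ variables that have at most one satisfying assignment. If it has a randomized polynomial-time algorithm with one-sided error, then $\mathrm{NP}=\mathrm{RP}$. If it has randomized algorithms running in time $O(2^{\gamma r})$ for every $\gamma>0$, then so does 3-SAT; that is, the randomized ETH is false.*
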